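\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage[margin=0.85in]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{proposition}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \newline\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\winit}{w_{\text{init}}}
\newcommand{\wfin}{w_{\text{fin}}}

\title{Hidden convexity of speed planning with a general powertrain,\\ and its breakdown under a final speed condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint optimization of the speed and the energy management of a vehicle on a road with varying slope and speed limits.
The powertrain is any time-invariant convex relation between wheel power and the rates of change of finitely many storages, which are subject to convex constraints.
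This covers nonlinear fuel rates, battery losses, limited regeneration and hybrid architectures.
Provided that the force limit suffices to hold any allowed speed, we prove that the usual convex relaxation is exact for journeys from rest with zero or free final speed, and for laps of a circuit.
In fact, it has the same attainable travel times and storage levels as the non-convex problem.
We then show that a prescribed positive final speed changes the nature of the problem.
With a single convex fuel rate and a deadline, the problem becomes NP-hard.
With several budgets it is NP-hard even to approximate to inverse polynomial accuracy, a task that takes polynomial time when the final speed is zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns a vehicle that follows an assigned path and has to choose both its speed and the way in which its energy sources supply the required power.

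We use the longitudinal model of Ardizzoni, Consolini, Laurini and Locatelli~\cite{ACLL}, with forces and powers divided by the mass.
Its ingredients are:
\begin{itemize}
\item the position $s\in[0,L]$ and the kinetic energy $w(s)=\frac12v(s)^2$, where $v$ is the speed;
\item a drag coefficient $\gamma\geq0$, and the sum $r(s)$ of the slope and rolling resistances;
\item a speed limit $\wmax(s)\geq 0$, and a limit $\bar f>0$ on the traction or braking force.
\end{itemize}
The functions $r$ and $\wmax$ are bounded and piecewise continuous.
The force at the wheels and its work are
\[
f(s)=w'(s)+\gamma w(s)+r(s),\qquad e(s)=\int_0^s f.
\]
A {\em profile} is a Lipschitz function $w$ such that $0\leq w\leq\wmax$ and $|f|\leq\bar f$ almost everywhere.

The powertrain has a state $x\in\R^d$, which collects quantities such as burnt fuel, battery charge and emissions.
It is described by the set $S\subset\R^d$ of allowed states and by the set $C\subset\R^d\times\R$ of allowed pairs $(\dot x,p)$, where $p$ is the net power at the wheels.
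Throughout the paper we make the following assumption.
\begin{assumption}
\label{assum:power}
The sets $S$ and $C$ are closed and convex, and the projection of $C$ on $\R^d$ is bounded.
If $(\xi,p)\in C$ and $p'\leq p$, then $(\xi,p')\in C$.
\end{assumption}
The last condition says that the vehicle has friction brakes.

A {\em motion} consists of a profile $w$, a duration $T$, and Lipschitz functions $s:[0,T]\to[0,L]$ and $x:[0,T]\to S$, with $s(0)=0$ and $s(T)=L$, such that for almost all $t$
\begin{align}
&\dot s(t)=\sqrt{2w(s(t))}, \label{eq:speed}\\
&(\dot x(t),p(t))\in C,\quad\text{where } p(t)=\tfrac{d}{dt}\,e(s(t)). \label{eq:train}
\end{align}
Thus $p=fv$.
The {\em outcome} of the motion is $(T,x(0),x(T))$.
Given a convex function $J$ with values in $\R\cup\{+\infty\}$, the problem is
\begin{equation}
\label{eq:prob}
\min\ J(T,x(0),x(T))\quad\text{over all motions with } w(0)=\winit,\ w(L)=\wfin.
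\end{equation}
We also consider the variant in which $w(L)$ is free.
Some comments on the model are in order.
\begin{itemize}
\item Deadlines, fixed travel times, budgets and charge-sustaining conditions can be placed in $J$. The vehicle may stand still wherever $w=0$.
\item Convex nondecreasing consumption rates $Q_j$ correspond to the inequalities $\dot x_j\geq Q_j(p)$. Since $p$ is bounded, a large bound on $|\dot x_j|$ can be added at no cost. The powertrain of~\cite{ACLL} is $\dot x\geq\max\{\kappa p,p\}$, $p\leq\Pmax$, where $\kappa\in[0,1]$ is the recovery efficiency.
\item A series hybrid is described by $\dot x_1\geq Q_e(p_e)$, $\dot x_2\leq-Q_b(p_b)$ and $Q_m(p)\leq p_e+p_b$, with bounds on the engine power $p_e$, the battery power $p_b$ and the charge $x_2$. Here $Q_e,Q_b,Q_m$ are convex and nondecreasing. As usual in convex energy management, the inequalities allow energy to be wasted.
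\end{itemize}

Problem~\eqref{eq:prob} is non-convex.
For the powertrain of~\cite{ACLL} it has a hidden convexity: a convex relaxation of its discretization is exact when the final speed is free, and bound tightening restores exactness when the final speed is fixed.
We ask whether these two facts hold for every convex powertrain.
The answers are opposite.
\begin{itemize}
\item Hidden convexity is general. Under a condition on the force limit alone, the set of outcomes is convex, and is described exactly by the relaxation, if $\winit=0$ and the final speed is zero or free (Theorem~\ref{thm:exact}).
\item The repair for a fixed final speed does not generalize. If $\wfin>0$, the problem is NP-hard, already for minimum fuel under a deadline (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Literature Review}
We divide earlier work according to the powertrain model.

\subsubsection{Minimum time and linear consumption}
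Minimum-time planning under force limits is convex in the squared speed~\cite{Ver,LB}, and its feasible profiles form a lattice~\cite{CLLM}.
A power limit destroys this convexity.
Reference~\cite{ACLL}, which builds on earlier work of the same authors, replaces the time per unit length $1/v$, which we call the {\em pace}, with a variable that is only bounded below by $1/v$.
It proves exactness by lowering the speed at one grid point, and it treats the final speed by adding a lower bound on the profile.
Both ideas are used below.
Lu, Feng and Wu~\cite{Lu} study the exactness of a related relaxation for trains with power limits.
In classical train control, Khmelnitsky~\cite{Khm} analyzes optimal strategies and their uniqueness through the maximum principle, and Albrecht, Howlett and Pudney~\cite{AHP} prove that the cost--time curve on level track is convex.

\subsubsection{Nonlinear and hybrid powertrains}
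The same relaxation of the pace is a standard tool for hybrid road vehicles~\cite{Mur}, race cars~\cite{Ebb}, trains~\cite{Jib} and ships~\cite{Rit}.
Here a fictitiously large pace can be profitable, since it reduces the losses and leaves more time to recharge.
Tightness is therefore obtained under additional conditions, or supported informally and numerically.
For instance, \cite{Jib} adds penalties on the auxiliary variables to the objective.

Heuts and Donkers~\cite{HD} give an exactness theorem for networks of buffers and converters under sign and rank conditions, and use a secondary cost to select a tight solution.
In their eco-driving model the pace enters the travel time but not the powertrain.
Moehle~\cite{Moe} proves tightness of a time-domain relaxation with a convex engine characteristic and a bounded storage.
In his model the limits depend on time rather than position, there is no slope profile, and the final position is only bounded below.
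His proof lets the vehicle run ahead of the relaxed solution, which is not possible when the data are attached to positions.

We are not aware of an exactness theorem for general convex powertrains on general roads, or of a hardness result for a single vehicle with a convex fuel rate.

\subsection{Outline of the paper}
Section~\ref{sec:relax} defines the relaxation.
Section~\ref{sec:discrete} contains the main argument, an exchange between neighboring cells of a discretized problem.
Section~\ref{sec:exact} derives the exactness results from it.
Section~\ref{sec:algo} gives a polynomial approximation scheme for zero final speed, and Section~\ref{sec:hard} proves hardness for positive final speed.
Section~\ref{sec:concl} discusses the scope of the results.

\section{Convex relaxation of the problem}
\label{sec:relax}
Consider the convex cone
\[
\widehat C=\{\theta\,(1,\xi,p)\ :\ \theta>0,\ (\xi,p)\in C\}.
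\]
Its elements are triples (elapsed time, change of state, work).
By Assumption~\ref{assum:power}, decreasing the last component preserves membership in $\widehat C$.

A {\em relaxed plan} consists of a profile $w$ and a function $Y:[0,L]\to\R\times S$, whose first component $t(\cdot)$ vanishes at $0$, such that for all $0\leq a<b\leq L$
\begin{equation}
\label{eq:relax}
\big(Y(b)-Y(a),\,e(b)-e(a)\big)\in\widehat C,\qquad
t(b)-t(a)\geq\int_a^b\frac{ds}{\sqrt{2w(s)}}.
\end{equation}
Its outcome is read from $Y(0)$ and $Y(L)$.
Since $e$ is affine in $w$ and $w^{-1/2}$ is convex, relaxed plans form a convex set, and the outcome is a linear function on this set.
The convex relaxation of~\eqref{eq:prob} minimizes $J$ over the relaxed plans with the given boundary speeds.

Every motion gives a relaxed plan with the same profile and outcome.
Indeed, let $t(s)$ be an instant at which the vehicle is at $s$, with $t(0)=0$ and $t(L)=T$, and set $Y(s)=(t(s),x(t(s)))$.
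The first condition in~\eqref{eq:relax} follows by averaging~\eqref{eq:train}, and the second follows from~\eqref{eq:speed} by a change of variable.

The converse is the difficulty.
A relaxed plan can advance more slowly than its kinetic energy dictates, and can even stop without losing that energy.
To remove this freedom we need one condition on the road.
\begin{assumption}
\label{assum:road}
For all $s\in[0,L]$ and $\omega\in[0,\wmax(s)]$, we have $|\gamma\omega+r(s)|\leq\bar f$.
\end{assumption}
Thus the force limit suffices to hold any allowed speed.
Nothing is required of the available power, which may be far too small to hold the speed on a climb.

\section{Removal of the slack in a discretized problem}
\label{sec:discrete}
In this section we fix a step $h>0$ with $\gamma h<1$, a force limit $F>0$ and numbers $r_0,\dots,r_{n-1}$.
Cell $i$ joins nodes $i$ and $i+1$.
For $w=(w_0,\dots,w_n)$ and $\omega\geq0$, set
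\[
f_i(w)=\frac{w_{i+1}-w_i}{h}+\gamma w_i+r_i,\qquad
\eta=2Fh,\qquad \tau(\omega)=\frac1{\sqrt{2(\omega+\eta)}}.
\]
We also fix vectors $0\leq l\leq u$ with $l_0=u_0$ such that, for every cell $i$,
\begin{equation}
\label{eq:dischyp}
|f_i(l)|\leq F,\qquad |\gamma\omega+r_i|<F\quad\text{for } 0\leq\omega\leq u_i.
\end{equation}
Let $D$ be the set of pairs $(w,Y)$ such that $l\leq w\leq u$, $Y_i=(t_i,x_i)\in\R\times S$, the end points $Y_0,Y_n$ have prescribed values, and
\begin{equation}
\label{eq:D}
|f_i(w)|\leq F,\qquad (Y_{i+1}-Y_i,\,hf_i(w))\in\widehat C,\qquad
\theta_i:=t_{i+1}-t_i\geq h\tau(w_i)
\end{equation}
for every cell.
The set $D$ is convex.
It is also compact, since the $\theta_i$ are bounded away from zero and have a fixed sum.
Cell $i$ is {\em slack} if $\theta_i>h\tau(w_i)$, and {\em tight} otherwise.

Let $k$ be an interior node.
Take $\alpha,\beta\geq0$ with $\alpha+\beta<1$ and such that $\delta:=h(\alpha f_{k-1}-\beta f_k)\geq0$.
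The {\em exchange} $(\alpha,\beta)$ at $k$ is the modification
\[
Y_k\ \to\ \alpha Y_{k-1}+(1-\alpha-\beta)Y_k+\beta Y_{k+1},\qquad w_k\ \to\ w_k-\delta.
\]
It hands a fraction $\alpha$ of all that the powertrain does in cell $k-1$ to cell $k$, and a fraction $\beta$ of cell $k$ to cell $k-1$.
\begin{lmm}
\label{lem:exchange}
An exchange preserves the constraints involving $S$ and $\widehat C$.
It decreases $f_{k-1}$ by $\delta/h$, increases $f_k$ by $(1-\gamma h)\delta/h$, and transfers the time $\alpha\theta_{k-1}-\beta\theta_k$ from cell $k-1$ to cell $k$.
\end{lmm}
\begin{proof}
The changes of forces and times follow from the definitions, and the new $x_k$ is a convex combination of points of $S$.
Let $c_i=(Y_{i+1}-Y_i,hf_i)\in\widehat C$.
The new value of $c_{k-1}$ is $(1-\alpha)c_{k-1}+\beta c_k$.
The new value of $c_k$ is $\alpha c_{k-1}+(1-\beta)c_k$, with its last component decreased by $\gamma h\delta\geq0$.
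Both belong to $\widehat C$.
\end{proof}
The next proposition shows that the slowest point of $D$ needs slack only where it touches the lower bound.
\begin{proposition}
\label{prop:discrete}
Suppose that $D\neq\emptyset$, and let $w$ minimize $\sum_iw_i$ over $D$.
Then there is $Y$ with $(w,Y)\in D$ such that every slack cell $i$ satisfies $w_i=l_i$ or $w_{i+1}=l_{i+1}$.
\end{proposition}
\begin{proof}
Write $f_i=f_i(w)$.
We first prove that, for {\em every} $Y$ with $(w,Y)\in D$:
\begin{itemize}
\item[(A)] if cell $i$ is slack and $f_i>0$, then $w_{i+1}=l_{i+1}$;
\item[(B)] if cell $i$ is slack and $f_i<0$, then $w_i=l_i$.
\end{itemize}

{\em Proof of} (A).
We use backward induction on $i$.
If $i=n-1$ and $w_n>l_n$, we can decrease $w_n$ slightly without changing $Y$, against minimality.

Now let $k=i+1<n$, and suppose that $w_k>l_k$.
By~\eqref{eq:dischyp}, $w_i-w_k\leq h(F-f_i)$.
Hence
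\[
\frac{\tau(w_k)}{\tau(w_i)}\leq\sqrt{1+\frac{h(F-f_i)}{\eta}}\leq1+\frac{F-f_i}{4F}.
\]
Since $0<f_i\leq F$, this gives
\begin{equation}
\label{eq:key}
f_i\,\tau(w_k)\leq F\,\tau(w_i).
\end{equation}

If $f_k<F$, apply the exchange $(\alpha,0)$ at $k$ with $\alpha>0$ small.
It decreases $w_k$ by $\alpha hf_i$.
The bounds on $w$ and on the forces remain valid, and cell $i$ remains slack.
Cell $k$ gains the time $\alpha\theta_i>\alpha h\tau(w_i)$.
Since $|\tau'|=\tau^3\leq\tau/(4Fh)$, inequality~\eqref{eq:key} shows that the time it requires grows by
\[
\alpha h^2f_i\,\tau(w_k)^3+o(\alpha)\leq\tfrac14\alpha h\tau(w_i)+o(\alpha).
\]
So the new point belongs to $D$, against minimality.

Therefore $f_k=F$.
If cell $k$ is tight, apply the exchange $(\alpha,\alpha f_i/F)$ at $k$ with $\alpha>0$ small.
Then $w$ does not change, cell $i$ remains slack, and cell $k$ gains the time
\[
\alpha\Big(\theta_i-\frac{f_i}{F}\,h\tau(w_k)\Big)\geq\alpha\big(\theta_i-h\tau(w_i)\big)>0.
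\]
Thus cell $k$ is slack for some admissible $Y$, and the inductive hypothesis gives $w_{k+1}=l_{k+1}$.
But then $w_k>l_k$ and $\gamma h<1$ imply $F=f_k(w)<f_k(l)\leq F$, a contradiction.

\medskip
{\em Proof of} (B).
We use forward induction.
The case $i=0$ holds because $l_0=u_0$.
Let $i>0$, and suppose that $w_i>l_i$.

If $f_{i-1}>-F$, apply the exchange $(0,\beta)$ at $i$ with $\beta>0$ small.
It decreases $w_i$, the bounds remain valid, and cell $i$ remains slack.
Cell $i-1$ gains time, while its requirement does not change.
This contradicts minimality.

Therefore $f_{i-1}=-F$.
By~\eqref{eq:dischyp}, $w_i<w_{i-1}$, so $\tau(w_i)>\tau(w_{i-1})$.
If cell $i-1$ is tight, the exchange $(\beta|f_i|/F,\beta)$ at $i$, with $\beta>0$ small, leaves $w$ unchanged and gives that cell the time
\[
\beta\Big(\theta_i-\frac{|f_i|}{F}\,h\tau(w_{i-1})\Big)>0.
\]
Thus cell $i-1$ is slack for some admissible $Y$, and $w_{i-1}=l_{i-1}$ by induction.
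Then $-F=f_{i-1}(w)>f_{i-1}(l)\geq-F$, a contradiction.

\medskip
{\em Cells with zero force.}
Start from any admissible $Y$ and scan $i=n-1,\dots,1$.
Whenever cell $i$ is slack and $f_i=0$, apply the exchange $(0,1-h\tau(w_i)/\theta_i)$ at node $i$.
This leaves $w$ unchanged, makes cell $i$ tight, and passes the spare time to cell $i-1$.
After the scan, each slack cell has $f_i\neq0$ or $i=0$.
The conclusion follows from (A), (B) and $w_0=l_0$.
\end{proof}

\section{Exactness results for a general powertrain}
\label{sec:exact}
A {\em slowed motion} is defined as a motion, with~\eqref{eq:speed} replaced by $0\leq\dot s\leq\sqrt{2w(s)}$.
Passing to the limit in Proposition~\ref{prop:discrete} gives the following statement, which holds for arbitrary boundary speeds.
\begin{proposition}
\label{prop:obstacle}
Let Assumption~\ref{assum:road} hold.
Let $(u,Y)$ be a relaxed plan, and let $l\leq u$ be a profile with $l(0)=u(0)$.
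Then there is a slowed motion with the same outcome, whose profile satisfies $l\leq w\leq u$, and such that~\eqref{eq:speed} holds at almost every $t$ with $w(s(t))>l(s(t))$.
\end{proposition}
\begin{proof}
By Assumption~\ref{assum:road}, every profile has Lipschitz constant at most $\Lambda=2\bar f$.
For large $n$, set $h=L/n$, $s_i=ih$ and
\[
F=\bar f+(2\gamma\Lambda+1)h,\qquad
r_i=\frac1h\int_{s_i}^{s_{i+1}}r\;-\;\gamma\Lambda h,\qquad l_i=l(s_i),\qquad u_i=u(s_i).
\]
For the samples of any profile, $f_i$ lies below the mean force on cell $i$, and by at most $2\gamma\Lambda h$.
In particular, $|f_i(l)|\leq F$ and $|f_i(u)|\leq F$.
Moreover, for $0\leq\omega\leq u_i$,
\[
-\bar f-\gamma\Lambda h\leq\gamma\omega+r_i\leq\frac1h\int_{s_i}^{s_{i+1}}(\gamma u+r)\leq\bar f.
\]
So~\eqref{eq:dischyp} holds.

Prescribe $Y_0=Y(0)$ and $Y_n=Y(L)$, and let $T=t(L)$.
The samples of $(u,Y)$ belong to $D$.
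The cone constraint holds because the work has only been decreased, and the time constraint holds because $u\leq u_i+\eta$ on cell $i$.

Take the point of $D$ given by Proposition~\ref{prop:discrete}.
Let $w^n,e^n$ be the piecewise linear functions on $[0,L]$ with values $w_j$ and $h\sum_{i<j}f_i$ at $s_j$.
Let $s^n,x^n$ be the piecewise linear functions on $[0,T]$ with values $s_j$ and $x_j$ at $t_j$.
The four sequences are uniformly bounded and uniformly Lipschitz, so along a subsequence they converge uniformly to functions $w,e,s,x$.
The outcome is unchanged, and $l\leq w\leq u$.
Summing the definition of $f_i$ and passing to the limit gives
\[
e(a)=w(a)-w(0)+\int_0^a(\gamma w+r).
\]
Since $F\to\bar f$, the function $e$ is $\bar f$-Lipschitz.
Thus $w$ is a profile, and $e$ is its work.

For $0\leq t<t'\leq T$, the constraints~\eqref{eq:D} and the convexity of $C$ give
\[
\frac1{t'-t}\Big(x^n(t')-x^n(t),\ e^n(s^n(t'))-e^n(s^n(t))\Big)\in C.
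\]
As $C$ is closed, letting $n\to\infty$ and then $t'\to t$ proves~\eqref{eq:train}.

Finally, on $(t_i,t_{i+1})$ we have $|w_i-w^n(s^n)|\leq\eta$ and
\[
0<\dot s^n=h/\theta_i\leq\sqrt{2(w_i+\eta)},
\]
with equality if cell $i$ is tight.
Since $\eta\to0$, we get $0\leq\dot s\leq\sqrt{2w(s)}$.
Let $I$ be a compact time interval on which $w(s)>l(s)$.
For large $n$, every cell visited during $I$ has both its nodes strictly above $l$, and so it is tight.
Hence $\dot s^n\to\sqrt{2w(s)}$ in $L^\infty(I)$, which proves~\eqref{eq:speed} on $I$.
\end{proof}
We can now state the first main result.
\begin{thrm}
\label{thm:exact}
Let Assumption~\ref{assum:road} hold, let $\winit=0$, and let the final speed be zero or free.
Then motions and relaxed plans have the same set of outcomes.
In particular, this set is convex, and the relaxation of~\eqref{eq:prob} is exact for every $J$.
If a relaxed plan minimizes $\int_0^Lw$ among the optimal relaxed plans, then its profile is the profile of a globally optimal motion.
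\end{thrm}
\begin{proof}
By Assumption~\ref{assum:road}, $l\equiv0$ is a profile.
Apply Proposition~\ref{prop:obstacle} to any relaxed plan $(u,Y)$ with the given boundary speeds.
Where $w(s(t))=0$, the inequalities $0\leq\dot s\leq\sqrt{2w(s)}$ already imply~\eqref{eq:speed}.
So the slowed motion is a motion, and it satisfies the boundary conditions because $0\leq w\leq u$.
The reverse inclusion was shown in Section~\ref{sec:relax}.

If $(u,Y)$ is optimal, so is the relaxed plan given by this motion.
If in addition $\int_0^L u$ is minimal, then $w\leq u$ forces $w=u$.
\end{proof}
For example, the least fuel consumption is a jointly convex function of the travel time and of the initial and final charge.
The outcome contains the states at both ends, so the theorem also applies, leg by leg, to journeys with scheduled stops.

On a circuit no stop is needed.
Split the state as $x=(x',x'')$, where $x'$ contains unconstrained counters such as fuel, and $x''$ contains the bounded storages.
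Thus $S=\R^{d'}\times S''$ with $S''$ compact.
A motion or relaxed plan is a {\em lap} if $w$ and $x''$ take the same values at the two ends, these values being free.
\begin{proposition}
\label{prop:lap}
Let Assumption~\ref{assum:road} hold, and let $\int_0^Lr>0$, as happens on a circuit with rolling resistance.
Then, for every relaxed lap, there is a motion that is a lap and has the same duration and the same change of $x'$.
\end{proposition}
\begin{proof}
Discretize as in Proposition~\ref{prop:obstacle}, with $l=0$ and indices modulo $n$.
In the definition of $D$, drop the condition $l_0=u_0$, require $w_0=w_n$ and $x''_0=x''_n$, and prescribe only $(t,x')$ at the two ends.
The set $D$ is still compact.
Exchanges are now also possible at node $0$: we displace $Y_0$ and $Y_n$ by the same vector, and then translate the components $(t,x')$ of all nodes to restore their end values.

Let $w$ minimize $\sum_{i<n}w_i$.
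Suppose that cell $i$ is slack, $f_i>0$ and $w_{i+1}>0$.
The proof of (A) shows that $f_{i+1}=F$ and that cell $i+1$ can be made slack.
By~\eqref{eq:dischyp}, $w_{i+2}>w_{i+1}>0$, so the argument can be repeated.
Then $w$ increases strictly all around the circuit, which is impossible.
This proves (A).
The proof of (B) can be repeated backward around the circuit in the same way.

For small $h$ we have $\sum_if_i\geq\sum_ir_i>0$, so some cell $j$ has $f_j\neq0$.
Scan the other cells in the cyclic order $j-1,j-2,\dots,j+1$.
Afterwards, every slack cell has a node at which $w=0$.
The passage to the limit is unchanged, and yields a motion as in Theorem~\ref{thm:exact}.
\end{proof}
Proposition~\ref{prop:obstacle} also explains why bound tightening works for the powertrain of~\cite{ACLL}.
Suppose that we add the constraint $w\geq l$, where the profile $l$ has the prescribed boundary values and obeys the power limit.
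The profile $w$ given by the proposition satisfies $f\sqrt{2w}\leq\Pmax$ almost everywhere on $\{w>l\}$, by~\eqref{eq:speed}.
It also does so on $\{w=l\}$, where $w'=l'$ almost everywhere.
Driving $w$ at its true speed does not increase the time, and it leaves the energy $\int_0^L\max\{\kappa f,f\}$ unchanged.
This last step fails when consumption grows faster than linearly with power.
Section~\ref{sec:hard} shows that the obstacle is essential.

\section{A polynomial scheme for the case of zero final speed}
\label{sec:algo}
To discuss complexity we fix a class of finite inputs.
A {\em budget instance} has rational data, $\winit=0$, and piecewise constant $r$ and $\wmax$.
It has rates $Q_j(p)=\max_k(a_{jk}p+b_{jk})$ with $a_{jk}\geq0$, for $j=1,\dots,d$.
The instance is {\em feasible} if some motion with the given boundary speeds satisfies
\[
T\leq B_0,\qquad\int_0^TQ_j(p)\,dt\leq B_j,\quad j=1,\dots,d.
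\]
It is {\em $\varepsilon$-feasible} if it becomes feasible when $\varepsilon$ is added to $B_0,\dots,B_d$.
We require $\wmax>0$ and strict inequality in Assumption~\ref{assum:road}.
The {\em magnitude} $M$ is the least integer $M\geq 2$ that bounds the absolute values of all the data and satisfies $\wmax\geq1/M$ and $|\gamma\omega+r|\leq\bar f-1/M$ for $0\leq\omega\leq\wmax$.
\begin{proposition}
\label{prop:algo}
There is an algorithm that, given $\varepsilon>0$ and a budget instance with $\wfin=0$, correctly asserts either that the instance is infeasible or that it is $\varepsilon$-feasible.
Its running time is polynomial in the input length, $M$ and $1/\varepsilon$.
\end{proposition}
\begin{proof}
Set $Q_0\equiv1$ and $\widehat Q_j(f,\tau)=\max_k(a_{jk}f+b_{jk}\tau)$.
This function equals $\tau Q_j(f/\tau)$ for $\tau>0$, and it is $M$-Lipschitz in each argument.
Given $\delta\in(0,\frac12]$, let $h=\delta^4/(8M^3)$ and $\eta=2\bar fh\leq\delta^4/(4M^2)$.
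Take a grid that contains the breakpoints of the data and has cell lengths $h_i\leq h$.

Consider the following linear system in the variables $w_i,\tau_i$.
We impose $w_0=w_n=0$, and the bounds $0\leq w\leq\wmax$ at both nodes of each cell.
With $f_i=(w_{i+1}-w_i)/h_i+\gamma w_i+r_i$, where $r_i$ is now the value of $r$ on cell $i$, we also impose
\begin{align*}
&|w_{i+1}-w_i|\leq\eta,\qquad|f_i|\leq\bar f+\gamma\eta,\qquad
\sum_ih_i\widehat Q_j(f_i,\tau_i)\leq B_j+ML\gamma\eta\quad(0\leq j\leq d),\\
&\tau_i\geq\tfrac32q-q^3(w_i+\eta)\quad\text{for all } q\in\{0,h,2h,\dots\}\text{ with }2\eta q^2\leq1.
\end{align*}
The maximum of the last right-hand side over all $q\geq0$ is $q_i=(2(w_i+\eta))^{-1/2}$, and its value is at least $q$ when $q\leq q_i$.
So the last constraints follow from $\tau_i\geq q_i$, and they imply $\tau_i\geq q_i-h$.

A feasible motion gives a solution.
We sample its profile, let $h_i\tau_i$ be the time spent in cell $i$, and use Jensen's inequality, noting that $f_i$ is within $\gamma\eta$ of the mean force.
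Hence, if the system has no solution, the instance is infeasible.

Conversely, take a solution and let $\hat w$ be its linear interpolant.
Set
\[
\phi(s)=\frac{\min\{1,s,L-s\}}{2M},\qquad w=(1-\delta)\hat w+\delta\phi,\qquad
\tau(s)=\max\Big\{\tau_i,\frac1{\sqrt{2w(s)}}\Big\}\ \text{ on cell } i.
\]
The forces of $\hat w$ and $\phi$ are bounded in absolute value by $\bar f+2\gamma\eta$ and $\bar f-1/(2M)$, respectively.
Since $2\gamma\eta\leq\delta/(2M)$, the function $w$ is a profile.
Its force satisfies $|f-f_i|\leq3M\delta$ on cell $i$.

At distance at least $\delta^3$ from the ends of the road we have $\delta\phi\geq2\eta$.
There, $w\geq(1-\delta)(w_i+\eta)$, and so $\tau\leq(1+\delta)(\tau_i+h)$.
On the rest of the road, the integral of $(2w)^{-1/2}$ is at most $4\sqrt M\delta$.
Therefore $\int_0^L\widehat Q_j(f,\tau)\leq B_j+\delta M^{c}$ for all $j$, where $c$ is an absolute constant.

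The functions $Y_j(s)=\int_0^s\widehat Q_j(f,\tau)$, $0\leq j\leq d$, form a relaxed plan together with $w$.
By Theorem~\ref{thm:exact}, the instance is $\delta M^c$-feasible.
It remains to take $\delta=\min\{\frac12,\varepsilon M^{-c}\}$ and to solve the linear system, whose size is polynomial.
\end{proof}

\section{Hardness result for the case of positive final speed}
\label{sec:hard}
A vehicle that must finish at high speed has to acquire a given amount of energy.
With a convex fuel rate it prefers to do so at low power, and so it benefits from spending more time on the road.
It gains time by crossing hilltops slowly.
This gain is a convex function of the energy deficit at each hilltop, and maximizing it leads to binary choices.

\subsection{The road}
Fix an integer $K\geq2$ and nonnegative integers $a_1,\dots,a_{K-1}$ with sum $A$.
Let $1/\rho$ be a large integer and $N=\rho^{-3}$.
In this section, the constants implied by $O(\cdot)$ are bounded by fixed polynomials in $K+A$.
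We take $1/\rho$ to be a sufficiently large fixed polynomial in $K+A$.
Set
\[
\Pi(u)=(K+1-u)^2,\qquad P_k=\frac{2(K+1-k)}{N},\quad k=1,\dots,K.
\]

Let $\gamma=0$ and $r=U'$, where the height $U$ is continuous and piecewise linear.
In the order of travel, the road consists of hill $K$, valley $K$, hill $K-1$, valley $K-1$, and so on down to hill $1$ and valley $1$:
\begin{itemize}
\item each valley is flat, with length $N^2$, height $\Pi(0)-N^2/2$ and $\wmax=N^2/2$;
\item hill $k<K$ is a plateau of length $\frac34a_k$ and height $\Pi(k)-\frac98$, joined to the adjacent valleys by two ramps of length $1/N$;
\item hill $K$ is a single ramp of length $1/N$ that descends from height $\Pi(K)$;
\item on hill $k$, for every $k$, we have $\wmax=N^2/2-\Pi(0)+\Pi(k)$.
\end{itemize}
Finally, $\bar f=N^3$, $\winit=0$ and $\wfin=N^2/2$.
Since $|r|\leq N^3/2$, Assumption~\ref{assum:road} holds strictly.
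The steepness is inessential, as stretching all lengths and times by a common factor divides slopes and powers by that factor.

The mechanical energy $E=w+U$ of a motion satisfies $\dot E=p$ and has final value $\Pi(0)$.
Let $KN+\Delta$ be the time from the end of hill $K$ to the end of the motion, and define
\[
y_k=\int_0^T(p-P_k)^+dt-k^2,\quad k=1,\dots,K.
\]
An upper bound on a nonnegative combination of the $y_k$ is a budget constraint in the sense of Section~\ref{sec:algo}.
We also use the function $\chi(z)=\frac34\left(\frac94-2z\right)^{-1/2}-\frac12$.
It satisfies $\chi(0)=0$, $\chi(1)=1$ and $\chi''\geq8/27$ on $[0,1]$, so
\begin{equation}
\label{eq:chi}
\chi(z)\leq z-\tfrac17z(1-z),\qquad0\leq z\leq1.
\end{equation}

The first lemma restricts the behavior of every motion that is not too slow.
\begin{lmm}
\label{lem:nec}
Consider a motion with $T\leq KN+2A+1$.
\begin{itemize}
\item[(i)] We have $0\leq\Delta\leq T-KN$, and $y_k\geq-P_k\Delta$ for $k=1,\dots,K$.
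\item[(ii)] Let $z\in[0,1]^{K-1}$ and $0\leq\nu\leq1/32$. Suppose that for each $k<K$ there is $j$ with $(k-j)^2+y_j\leq z_k+\nu$. Then
\[
\Delta\leq\frac A2+\sum_{k<K}a_k\chi(z_k)+O(\nu+1/N).
\]
\end{itemize}
\end{lmm}
\begin{proof}
Consider an instant at which the remaining time is $Nu$.
Integrating $p\leq P_j+(p-P_j)^+$ from that instant gives $\Pi(0)-E\leq P_jNu+j^2+y_j$, that is,
\begin{equation}
\label{eq:energy}
E\geq\Pi(u)-(u-j)^2-y_j,\qquad j=1,\dots,K.
\end{equation}
By the speed limit, each valley takes time at least $N$.
Hence $0\leq\Delta\leq T-KN$.
For the same reason, $k\leq u\leq k+\Delta/N$ on hill $k<K$, and also at the end of hill $k=K$.

At the end of hill $k$, the speed limit gives $E\leq\Pi(k)$.
For $j=k$, the right-hand side of~\eqref{eq:energy} equals $\Pi(k)-P_kN(u-k)-y_k$.
This proves (i).

Under the hypothesis of (ii), inequality~\eqref{eq:energy} gives $E\geq\Pi(k)-z_k-\nu-O(1/N)$ on hill $k<K$.
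Thus, on that hill,
\[
v^2\geq\tfrac94-2z_k-2\nu-O(1/N)\geq\tfrac18.
\]
The time spent there is at most $a_k(\frac12+\chi(z_k))+O(\nu+1/N)$.
Some $y_j$ is at most $2$, so~\eqref{eq:energy} also gives $E\geq-O(1)$ in all valleys.
Hence $v^2\geq N^2-O(1)$ there, and each valley takes time $N+O(1/N)$.
Summing these times proves (ii).
\end{proof}
The second lemma shows that binary choices can be realized.
\begin{lmm}
\label{lem:suf}
For every $z\in\{0,1\}^{K-1}$ with $z_{K-1}=0$, there is a motion such that
\[
\Delta=\frac A2+\sum_{k<K}a_kz_k+O(1/N),\qquad T=KN+\Delta+O(1/N),\qquad y_K=-P_K\Delta,
\]
and $y_j\leq z_j+O(1/N)$ for $j<K$.
\end{lmm}
\begin{proof}
Set $z_0=z_K=0$.
We define $E$ as a continuous function of position, so that $w=E-U$ and $f=E'$.
On hill $K$, let $E=\Pi(K)$.
On hill $k<K$, let $E$ have slope $3P_K=6/N$ and end at the value $\Pi(k)-z_k$.
On the valleys, let $E$ be affine, with $E(L)=\Pi(0)$.

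Then $E$ increases by $O(1/N)$ on each hill.
On valley $k$ it increases by $g_k-O(1/N)$, where
\[
g_k=2(K+1-k)+1+z_k-z_{k-1}\geq3.
\]
So $E$ is nondecreasing, and $w$ is a profile with the required boundary values.
We drive it without waiting.

Hill $K$ takes time $O(1/N)$.
On hill $k<K$ the speed is at least $1/3$, and the time is $a_k(\frac12+z_k)+O(1/N)$.
In the valleys the speed lies between $N-O(1/N)$ and $N$.
This gives the formulas for $\Delta$ and $T$.

The power is zero on hill $K$ and at least $P_K=2/N$ afterwards.
Therefore
\[
y_K=\Pi(0)-\Pi(K)-P_K(KN+\Delta)-K^2=-P_K\Delta.
\]
Now let $j<K$.
The hills contribute $O(1/N)$ to $\int(p-P_j)^+dt$.
Since $v\leq N$, valley $k$ contributes at most
\[
(g_k-NP_j)^+=\big(2(j-k)+1+z_k-z_{k-1}\big)^+.
\]
These terms vanish for $k>j$, and their sum over $k\leq j$ is $j^2+z_j$.
\end{proof}

\subsection{The reductions}
We can now state the second main result.
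\begin{thrm}
\label{thm:hard}
Consider budget instances with $\winit=0$ and a prescribed $\wfin>0$.
\begin{itemize}
\item[(i)] Deciding feasibility is NP-hard already for $d=1$, that is, for a deadline and one convex fuel rate. Moreover, there are a road and a fuel rate for which the least fuel is not a convex function of the deadline.
\item[(ii)] If $d$ is part of the input, it is NP-hard to distinguish feasible instances from those that are not $\varepsilon$-feasible, even when $M$ and $1/\varepsilon$ are bounded by a polynomial in the input length. Hence Proposition~\ref{prop:algo} does not extend to $\wfin>0$ unless $\mathrm P=\mathrm{NP}$.
\end{itemize}
\end{thrm}
\begin{proof}
(i) We reduce from the NP-complete problem {\sc Subset Sum}~\cite{GJ}.
Given positive integers $c_1,\dots,c_m$ with sum $A$ and an integer $b\in[0,A]$, it asks whether some subset sums to $b$.
Take $K=2m+1$, $a_{2j-1}=c_j$ and $a_{2j}=0$.
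Impose
\begin{equation}
\label{eq:subset}
T\leq KN+\frac A2+b+\rho,\qquad
\sum_{k<K}a_ky_k+\frac1\rho\sum_{k\text{ even}}y_k+Ny_K\leq-A-b+\rho.
\end{equation}
The second constraint is a single budget, for a nonnegative, nondecreasing, convex rate with $K+1$ pieces.
The instance has polynomial bit length.

Suppose that a subset sums to $b$.
Let $z$ be its indicator on the odd indices, and zero on the even ones.
Since $NP_K=2$, the motion of Lemma~\ref{lem:suf} satisfies~\eqref{eq:subset} with $O(\rho^2)$ in place of the two final terms $\rho$.
So the instance is feasible.

Conversely, suppose that the instance is $\rho$-feasible.
Lemma~\ref{lem:nec}(i) gives $y_k\geq-O(\rho^3)$ for all $k$, and $Ny_K\geq-2\Delta\geq-O(1)$.
The budget then gives $y_k\leq O(\rho)$ for even $k$.
For $k<K$, let $z_k$ be the point of $[0,1]$ nearest to $y_k$.
The hypothesis of Lemma~\ref{lem:nec}(ii) holds with $\nu=O(\rho)$.
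Indeed, we take $j=k$ if $y_k\leq1$, and otherwise $k$ is odd and we take $j=k+1$.

Set $Z=\sum a_kz_k$ and $G=\frac17\sum a_kz_k(1-z_k)\geq0$.
The deadline, Lemma~\ref{lem:nec}(ii) and~\eqref{eq:chi} give
\[
\Delta-A/2\leq\min\{b,Z-G\}+O(\rho).
\]
Since $z_k\leq y_k+O(\rho^3)$, the budget gives $Z-2\Delta\leq-A-b+O(\rho)$.
Combining the two,
\[
Z+b\leq2\min\{b,Z-G\}+O(\rho).
\]
It follows that $|Z-b|=O(\rho)$ and $G=O(\rho)$.
Rounding each $z_k$ to the nearest integer changes $Z$ by at most $14G$.
We obtain a subset whose sum differs from $b$ by less than $1$, and hence equals $b$.

For the last assertion of (i), take $m=1$ and $c_1=2$.
The road and the rate do not depend on $b$, and both bounds in~\eqref{eq:subset} are affine in $b$.
The instance is feasible for $b=0$ and $b=2$, but it is not $\rho$-feasible for $b=1$.

\medskip
(ii) We reduce from {\sc 3-Sat}~\cite{GJ}, with three literals in each clause.
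Number the literals of the $m$ variables from $1$ to $2m$, and let $\bar k$ be the negation of literal $k$.
Take $K=2m+2$, $a_k=1$ for $k\leq2m$, and $a_{K-1}=0$.
Impose
\[
T\leq KN+2m+\rho,\qquad y_{K-1}\leq\rho,\qquad y_K/P_K\leq-2m+\rho,
\]
and, for each pair $\{k,\bar k\}$ and each clause $\Gamma$,
\[
y_k+y_{\bar k}\leq1+\rho,\qquad\sum_{k\in\Gamma}y_{\bar k}\leq2+\rho.
\]
Set $\varepsilon=\rho$.
Here $K+A=4m+2$, so $M$ and $1/\varepsilon$ are polynomial in $m$.

If the formula is satisfiable, apply Lemma~\ref{lem:suf} to the truth values of the literals.
The resulting motion satisfies all the constraints.

Conversely, suppose that the instance is $\rho$-feasible.
By Lemma~\ref{lem:nec}(i) and the constraints, each $y_k$ with $k<K$ is within $O(\rho)$ of some $z_k\in[0,1]$.
Moreover, $\Delta\geq-y_K/P_K\geq2m-2\rho$.
Lemma~\ref{lem:nec}(ii), with $j=k$, and~\eqref{eq:chi} now give
\[
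\sum_{k\leq2m}z_k-\frac17\sum_{k\leq2m}z_k(1-z_k)\geq m-O(\rho).
\]
On the other hand, $z_k+z_{\bar k}\leq1+O(\rho)$ for each of the $m$ pairs.
Thus each pair sums to $1+O(\rho)$, and each $z_k$ with $k\leq 2m$ is within $O(\rho)$ of $0$ or $1$.
Rounding gives a truth assignment.
The clause constraints show that no clause has three false literals.
\end{proof}

\section{Conclusions}
\label{sec:concl}
The hidden convexity found in~\cite{ACLL} does not depend on the particular consumption model used there.
Under Assumption~\ref{assum:road}, on journeys from rest with zero or free final speed and on laps, the joint optimization of speed and energy management is a convex problem for every powertrain satisfying Assumption~\ref{assum:power}.
On such journeys, an optimal profile is obtained by selecting the slowest optimal solution of the relaxation.

The success of bound tightening, in contrast, does depend on the consumption model.
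With a convex fuel rate and a positive final speed, the time--fuel trade-off can be non-convex and the problem is NP-hard.

The exactness results do not cover resistance terms linear in the speed, losses that depend on torque and speed separately, or sets $C$ that vary with position or state.
The hardness proof for one budget uses a fuel rate with many linear pieces.
The complexity for a fixed rate, such as a quadratic one, remains open.

\end{document}
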